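# On Residual Variance Estimation in Time Series: The Minimax Rate and the Threshold $n/\sqrt8$

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the minimax rate of residual variance estimation when past outputs may influence future inputs. The regression function is $\gamma$-Hölder on an $n$-dimensional cube, the noise is a bounded martingale difference sequence, and the conditional densities of the inputs are bounded above and below. For $M$ observations and every $n$ and $\gamma$, the rate is

$$M^{-1/2}+\big(M^{1+2\gamma/n}\log M\big)^{-2\gamma/(n+4\gamma)} .$$

Thus the parametric rate is attainable if and only if $\gamma\ge n/\sqrt8$, whereas the threshold for independent observations is $n/4$. The lower bound already holds for strictly stationary autoregressions whose conditional densities are arbitrarily close to uniform.

**Keywords** Residual variance estimation · Nonlinear autoregression · Feedback · Minimax rate · Nonparametric

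## 1 Introduction

The residual variance is the mean squared error that remains when an output is predicted from an input by the best possible function. An estimate of it tells whether a set of inputs is adequate and whether a fitted model can still be improved. Time series are a principal application: the Delta test was introduced to select the lags of a nonlinear autoregression [15], and the Gamma test serves the same purpose [9].

The theory, however, mostly concerns independent observations. For a $\gamma$-Hölder regression function in dimension $n$, the squared residuals of a regression estimate have a bias of order $M^{-2\gamma/(n+2\gamma)}$. The nearest neighbor estimators of Devroye et al. [6] and of Liitiäinen, Corona and Lendasse [11] do better; see also [5]. In particular, [11] obtains the error $M^{-1/2}+M^{-2\gamma/n}$ for $\gamma\le1$, with heteroscedastic noise and with independent observations that need not be identically distributed. For iid inputs with a density bounded above and below, the rate $M^{-1/2}$ is attainable when $\gamma>n/4$ [12,14] and unattainable when $\gamma<n/4$ [17]. The case of constant noise variance is treated in [18] and, recently, in [2,7].

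These analyses use the fact that the noise is centered given *all* the inputs. This fails in an autoregression, where the present output is part of the next input, and in any experiment whose design reacts to the data. The regression function itself can still be estimated under such feedback [3]. For quantities of second order the situation is more delicate: Mikusheva and Sølvsten [13] show that in a linear model with many regressors, feedback can make the usual variance estimator inconsistent.

We ask how much of the gain in [6,11] survives feedback when the inputs remain well spread out. No mixing condition is imposed. The answer is the rate

$$M^{-1/2}+\Delta_M,\qquad \Delta_M=\big(M^{1+2\gamma/n}\log M\big)^{-2\gamma/(n+4\gamma)}, \tag{1}$$

with upper and lower bounds that agree up to constants. The exponent of $1/M$ in $\Delta_M$ is

$$\kappa=\frac{2\gamma(n+2\gamma)}{n(n+4\gamma)} .$$

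It lies strictly between $2\gamma/(n+2\gamma)$ and $2\gamma/n$, and $\kappa\ge1/2$ exactly when $8\gamma^2\ge n^2$. For example, with a Lipschitz function of three or four inputs, independent data give the rate $M^{-1/2}$. For an autoregression with three or four lags, the best exponents are $10/21$ and $3/8$.

Several ingredients have precedents. We correct a pilot estimate by a projected quadratic term, as in [16], and estimate the two factors of that term from different observations, as in [11,14]. Our linear estimates use predictable weights that gradually remove a residual, an idea from online debiasing [4] related to the randomized Kaczmarz method [19]. Looking forward in time to handle predetermined inputs is familiar from panel data [1], and the lower bound uses the innovations representation of filtering theory [10]. The main new steps are an exponential statistic that limits the effect of feedback, and a construction that hides a signal behind much smaller oscillations while keeping the inputs almost uniform.

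The model and the main theorem are stated in Sect. 2, and the weights are studied in Sect. 3. The estimator is defined in Sect. 4 and its error is bounded in Sect. 5. The lower bound is proven in Sect. 6.

## 2 Residual Variance Estimation Under Feedback

The observations $(X_t,Y_t)_{t=1}^M$ take values in $[0,1]^n\times[-1,1]$. Let $\mathcal F_t$ be the σ-algebra generated by the first $t$ pairs, and let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $X_t$. The volume of a set $B$ is $|B|$.

For $\gamma>0$, the Hölder ball $H(\gamma,C_m)$ consists of the functions whose derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $C_m$, those of the highest order being Hölder continuous with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $C_m$.

### 2.1 Problem Statement

Fix $C_m>0$, an integer $\ell\ge1$ and numbers $0<p_-<1<p_+$. Let $\mathcal P$ be the class of laws with the following two properties.

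**(A1)** There is $m\in H(\gamma,C_m)$ with $E[Y_t|\mathcal G_t]=m(X_t)$ for all $t$.

**(A2)** For $0\le t\le M-\ell$, the conditional law of $X_{t+\ell}$ given $\mathcal F_t$ has a density with values in $[p_-,p_+]$.

These densities are unknown and may depend on the whole past. The same is true of the conditional law of the noise $r_t=Y_t-m(X_t)$.

The main example is the autoregression of order $n$, in which

$$X_t=\Big(\frac{1+Y_{t-1}}2,\dots,\frac{1+Y_{t-n}}2\Big).$$

If the conditional density of $Y_t$ given its past is bounded above and below on $[-1,1]$, then (A2) holds with $\ell=n+1$. For $0<\eta<1$, let $\mathcal A_\eta$ be the class of autoregressions that satisfy (A1) and for which this density lies between $(1-\eta)/2$ and $(1+\eta)/2$.

The residual variance and its empirical version are

$$V_M=\frac1M\sum_{t=1}^M E[r_t^2|\mathcal G_t],\qquad \tilde V_M=\frac1M\sum_{t=1}^M r_t^2 . \tag{2}$$

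The first is the smallest average conditional squared error of any predictor based on the present input and the past. For independent data it is within $O(M^{-1/2})$ in mean of the quantity studied in [11]. The second is the estimate one would use if $m$ were known. Since $|r_t|\le2$, orthogonality of martingale differences gives

$$E|\tilde V_M-V_M|\le2M^{-1/2}. \tag{3}$$

**Theorem 1** *Let $\mathcal C$ be $\mathcal P$ or $\mathcal A_\eta$. For every $n\ge1$ and $\gamma>0$, as $M\to\infty$,*

$$\inf_{\hat V}\sup_{\mathcal C}E|\hat V-V_M|\asymp M^{-1/2}+\Delta_M. \tag{4}$$

*If $\gamma<n/2$, then also*

$$\inf_{\hat V}\sup_{\mathcal C}E|\hat V-\tilde V_M|\asymp\Delta_M. \tag{5}$$

*The infima are over all estimators. Both statements remain true if $\mathcal C$ is restricted to samples from strictly stationary processes.*

Here $\asymp$ means equality up to positive factors depending only on the parameters of the class. The letters $c,C,T_0$ denote constants of the same kind. The upper bounds are proven in Sect. 5 and the lower bounds in Sect. 6. Unless stated otherwise, we assume from now on that $\gamma<n/2$.

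## 3 Predictable Weights

Weights $w_u$ are called *predictable* if $w_u$ is $\mathcal G_u$-measurable. The sums $\sum_u w_ur_u$ then form a martingale, whatever the feedback. Nearest neighbor and local polynomial weights lack this property, because the weight of an observation depends on later inputs. In this section we construct predictable weights for which $\sum_uw_uf(X_u)$ approximates a prescribed integral $\int f\,d\nu$.

### 3.1 Basic Definition

By a polynomial we always mean one of degree less than $\gamma$. Let $\mathcal D_j$ be the partition of $[0,1]^n$ into dyadic cubes of side $2^{-j}$. For a cube $B$, let $\Psi_B$ be the vector of a basis of the polynomials, orthonormal for the uniform probability on $B$ and extended by zero outside $B$. We obtain all these bases from one by translation and scaling, so the Euclidean norm satisfies $|\Psi_B|\le\Gamma$ for a constant $\Gamma\ge1$.

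Let $P_j$ be the $L^2$ projection onto the piecewise polynomials on $\mathcal D_j$. It acts separately on each cube and is uniformly bounded in the supremum norm. Taylor's formula therefore gives $\|m-P_jm\|_\infty\le C2^{-j\gamma}$.

For a finite signed measure $\nu$, write $\|\nu\|$ for its total variation and put $\nu_B=\int\Psi_B\,d\nu$. For a polynomial $p$, and for a cube $B'$ with dyadic children $B$,

$$\Big|\int_Bp\,d\nu\Big|\le|\nu_B|\sup_B|p|,\qquad |\nu_{B'}|\le\Gamma\sum_B|\nu_B| . \tag{6}$$

The first inequality follows by expanding $p$ in the basis, and it implies the second.

We now define an *update at level $j$ with cap $\bar w\in(0,\infty]$*. At time $u$, let $B\in\mathcal D_j$ contain $X_u$, and put $v=\nu_B$. The time is a *success for $B$* if $|v\cdot\Psi_B(X_u)|\ge|v|/2$. In that case set

$$w_u=\operatorname{sign}\big(v\cdot\Psi_B(X_u)\big)\min\Big(\bar w,\frac{|v|}{2\Gamma^2}\Big), \tag{7}$$

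and otherwise set $w_u=0$. Then replace $\nu$ by $\nu-w_u\delta_{X_u}$.

We start from an $\mathcal F_s$-measurable measure and update only at the times $s+\ell,s+2\ell,\dots$. All other weights are zero. The resulting weights are predictable.

**Lemma 1** *An update in $B$ decreases $|\nu_B|$ by at least $|w_u|/4$. In particular, a success at which the cap is not reached multiplies $|\nu_B|$ by at most $1-1/(8\Gamma^2)$. Given $\mathcal F_{u-\ell}$, an update time $u$ is a success for a given $B\in\mathcal D_j$ with probability at least $q2^{-jn}$, where $q=3p_-/(4\Gamma^2)$.*

*Proof* At a success, (7) gives

$$|v-w_u\Psi_B(X_u)|^2\le|v|^2-|w_u||v|+\Gamma^2w_u^2\le|v|^2-\tfrac12|w_u||v|\le\big(|v|-\tfrac14|w_u|\big)^2 .$$

The function $(v\cdot\Psi_B)^2$ has average $|v|^2$ on $B$ and is at most $\Gamma^2|v|^2$. Hence it is at least $|v|^2/4$ on a fraction $3/(4\Gamma^2)$ of $B$ or more. As $v$ is $\mathcal F_{u-\ell}$-measurable, (A2) completes the proof. □

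### 3.2 Error Bounds Under a Density Constraint

Fix a window $\{s+1,\dots,s+T\}$ with $T\ge T_0$, and a cube $Q\in\mathcal D_i$ with

$$|Q|\ge T^{-\alpha},\qquad \alpha=\frac{n+3\gamma}{n+4\gamma}<1 .$$

Call a function $f$ on $Q$ *admissible* if $m-f$ is a polynomial and $|f|\le1+C_m$. For such a function, $|f-P_jf|\le C2^{-j\gamma}$ on $Q$ for all $j\ge i$.

The weights in the next two lemmas do not depend on $f$, and they vanish unless $X_u\in Q$.

**Lemma 2** *Let $\psi$ be a component of $\Psi_Q$ and put $N=T|Q|$. There are predictable weights on the window that always satisfy*

$$|w_u|\le C/N,\qquad\sum_u|w_u|\le C,\qquad\sum_uw_u^2\le C/N. \tag{8}$$

*With probability at least $1-T^{-10}$ given $\mathcal F_s$, every admissible $f$ satisfies*

$$\Big|\sum_uw_uf(X_u)-\frac1{|Q|}\int_Qf\psi\,dx\Big|\le CT^{-\gamma/n}\log T. \tag{9}$$

*Proof* Choose $j\ge i$ such that $K=T2^{-jn}$ lies in $[\log^2T,2^n\log^2T)$. Start from $d\nu=\psi\,dx/|Q|$ and update at level $j$ with cap $C_1/N$. Initially $|\nu_B|\le\Gamma K/N$ for each of the $N/K$ cubes $B\subset Q$ of level $j$. Lemma 1 gives $\sum_u|w_u|\le4\Gamma$, and (8) follows.

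Put $c_1=q/(4\ell)$. The number of successes for $B$ stochastically dominates a binomial variable with mean at least $2c_1K$. By Chernoff's inequality and a union bound, every $B$ has at least $c_1K$ successes, except with probability at most $Te^{-c_1K/4}\le T^{-10}$.

The cap is reached in $B$ at most $4\Gamma K/C_1$ times. We take $C_1=8\Gamma/c_1$, so that at least $c_1K/2$ successes contract $|\nu_B|$ geometrically. The final measure $\nu'$ then satisfies $\sum_B|\nu'_B|\le1/T$ and $\|\nu'\|\le5\Gamma$. By (6), the left side of (9) is

$$\Big|\int f\,d\nu'\Big|\le\Big|\int P_jf\,d\nu'\Big|+\Big|\int(f-P_jf)\,d\nu'\Big|\le\frac CT+C2^{-j\gamma}.$$

This proves (9), since $2\gamma/n<1$. □

The second lemma removes the logarithm from the approximation error. Whatever remains unmatched at one level is passed on to the next coarser level.

**Lemma 3** *There is a level $J\ge i$ with $2^{Jn}\asymp T$ for which the following holds. For every $\mathcal F_s$-measurable finite signed measure $\nu$ on $Q$, there are predictable weights on the window such that*

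$$E\Big[\sum_uw_u^2\,\Big|\,\mathcal F_s\Big]\le C\sum_{B\in\mathcal D_J}|\nu_B|^2 \tag{10}$$

*and, for every $\mathcal F_s$-measurable admissible $f$,*

$$E\Big[\,\Big|\sum_uw_uf(X_u)-\int f\,d\nu\Big|\ \Big|\,\mathcal F_s\Big]\le CT^{-\gamma/n}\|\nu\|. \tag{11}$$

*Proof* Let $C_2$ be a large integer, and let $J$ be the largest integer with $2\ell C_22^{Jn}\le T$. Run the stages $j=J,J-1,\dots,i$ in this order. Stage $j$ consists of $C_22^{jn}$ updates at level $j$ without a cap. Together the stages fit into the window.

Let $\nu^j$ be the measure at the beginning of stage $j$, let $\nu^{i-1}$ be the final measure, and put

$$S_{j,k}=\sum_{B\in\mathcal D_j}|\nu^j_B|^k,\qquad k=1,2.$$

By Lemma 1, stage $j$ multiplies the conditional expectation of each $|\nu_B|^k$ by at most $\exp(-qC_2/(8\Gamma^2))$. By (6), passing to the parent cubes multiplies the sum by at most $2^n\Gamma^2$. Thus

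$$E[S_{j,k}|\mathcal F_s]\le z^{J-j}S_{J,k},\qquad z=2^n\Gamma^2e^{-qC_2/(8\Gamma^2)}. \tag{12}$$

Choose $C_2$ so that $z\le\min(2^{-\gamma-1},2^{-\gamma/(1-\alpha)})$. Lemma 1 also shows that the weights of stage $j$ satisfy $\sum|w_u|^k\le4^kS_{j,k}$. Summing (12) with $k=2$ proves (10).

For (11), put $f_j=P_jf$ and use the telescoping identity

$$\begin{aligned}\int f\,d\nu^{i-1}={}&\int(f-f_J)\,d\nu-\sum_{j=i}^J\ \sum_{u\text{ in stage }j}w_u(f-f_j)(X_u)\\&+\sum_{j=i+1}^J\int(f_j-f_{j-1})\,d\nu^{j-1}+\int f_i\,d\nu^{i-1}.\end{aligned}$$

Since $\sum_{B\in\mathcal D_j}|\nu_B^{j-1}|\le S_{j,1}$, inequality (6) bounds the right side in absolute value by

$$C2^{-J\gamma}\|\nu\|+C\sum_{j=i}^J2^{-j\gamma}S_{j,1}+CS_{i,1}.$$

We have $S_{J,1}\le\Gamma\|\nu\|$, so by (12) the conditional expectation is at most $C(2^{-J\gamma}+z^{J-i})\|\nu\|$. Finally, $2^{(J-i)n}\ge cT^{1-\alpha}$ implies $z^{J-i}\le CT^{-\gamma/n}$. □

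## 4 Nonparametric Residual Variance Estimation

Let $N[t,k]$ be the index of the $k$-th nearest neighbor of $X_t$, with ties broken by the smallest index. The estimator of [11] is

$$\frac1M\sum_{t=1}^M(Y_t-Y_{N[t,1]})(Y_t-Y_{N[t,2]}). \tag{13}$$

Its analysis requires that $r_{N[t,1]}r_{N[t,2]}$ has mean zero. The following example shows how feedback destroys this property. For simplicity it uses discrete inputs, so it satisfies (A1) but not (A2).

*Example 1* Let $m=0$ and let the outputs be independent fair signs, so that $V_M=1$. Visit a sequence of distinct sites. At each site take three observations, and take a fourth if the first two outputs agree. The first three terms of the sum in (13) have mean 1 each. The fourth, when present, has conditional mean 2. A site therefore contributes 4 to the sum and $7/2$ to the sample size on average, and (13) converges to $8/7$.

Our estimator keeps the product structure but respects the order of time. Consider four consecutive windows $I_0,I,I_1,I_2$, each of length $T\ge T_0$. We first estimate $\sum_{t\in I}r_t^2$. Choose levels $i_0\le i$ with

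$$2^{-i_0}\asymp T^{-1/(n+2\gamma)},\qquad h=2^{-i}\asymp\big(T^{1+2\gamma/n}\log T\big)^{-1/(n+4\gamma)},$$

and put

$$N=Th^n,\qquad\tau=\sqrt{c_\tau N\log T}. \tag{14}$$

The small constant $c_\tau$ is fixed in Lemma 4. Cubes of both levels have volume at least $T^{-\alpha}$. Let $\mathcal B_j$ be the set of all components of the vectors $\Psi_Q$, $Q\in\mathcal D_j$.

**Step 1.** For $\psi\in\mathcal B_{i_0}$, take the weights $w_u^\psi$ of Lemma 2 on $I_0$. Define the pilot estimate

$$\bar m=\sum_{\psi\in\mathcal B_{i_0}}\Big(\sum_{u\in I_0}w_u^\psi Y_u\Big)\psi ,$$

and write $Z_u=Y_u-\bar m(X_u)$ for all later times $u$.

**Step 2.** For $\psi\in\mathcal B_i$, take the weights of Lemma 2 on $I_1$ and set

$$g_\psi=\frac1{2\tau}\Big[\prod_{u\in I_1}(1+\tau w_u^\psi Z_u)-\prod_{u\in I_1}(1-\tau w_u^\psi Z_u)\Big]. \tag{15}$$

**Step 3.** For $\psi\in\mathcal B_i$, define a signed measure $\nu_\psi$ on the cube of $\psi$ by

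$$\int\varphi\,d\nu_\psi=\sum_{t\in I}\psi(X_t)\,(2\varphi-P_i\varphi)(X_t). \tag{16}$$

Take the weights of Lemma 3 for $\nu_\psi$ on $I_2$, and set $\hat\Lambda_\psi=\sum_{u\in I_2}w_u^\psi Z_u$.

**Step 4.** Let $\hat S_I$ be the point of $[0,4T]$ closest to

$$\sum_{t\in I}Z_t^2-\sum_{\psi\in\mathcal B_i}g_\psi\hat\Lambda_\psi . \tag{17}$$

To cover the sample, start at its middle and move outward in both directions. When $R$ indices remain on one side, take the next $\lfloor R/3\rfloor$ of them as a window $I$. Stop when this length falls below $T_0$. Every window then has room for its own $I_0,I_1,I_2$, and only a bounded number of indices are left out. The estimator is

$$\hat V_M=\frac1M\sum_I\hat S_I. \tag{18}$$

The reason for the unusual form (15) is as follows. Under feedback, the approximation error of $\hat\Lambda_\psi$ may take the sign of $g_\psi$. Its cost is then proportional to $E|g_\psi|$. A linear statistic would have mean absolute value of order $N^{-1/2}$. The statistic (15) has nearly the same mean and a larger variance, but its mean absolute value is only of order $(N\log T)^{-1/2}$.

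## 5 Properties of the Estimator

We first study one window $I$. Put

$$f=m-\bar m,\qquad\epsilon=T^{-1/n},\qquad\rho=T^{-\gamma/(n+2\gamma)}\log T .$$

The definitions give

$$h^{2\gamma}\asymp\epsilon^\gamma/\tau\asymp\Delta_T. \tag{19}$$

Up to logarithmic factors, $\tau$ equals $T^{\gamma/(n+4\gamma)}$. Consequently, each of the quantities

$$\tau\rho,\qquad\rho^3\epsilon^{-\gamma},\qquad\tau^3\rho^4\epsilon^{-\gamma} \tag{20}$$

is bounded by a negative power of $T$. Indeed, their exponents are

$$-\frac{2\gamma^2}{(n+2\gamma)(n+4\gamma)},\qquad-\frac{2\gamma(n-\gamma)}{n(n+2\gamma)},\qquad-\frac{4\gamma^2(n-2\gamma)}{n(n+2\gamma)(n+4\gamma)}.$$

Consider the pilot estimate. For predictable weights and real $\lambda$, the process $\exp(\lambda\sum w_ur_u-2\lambda^2\sum w_u^2)$ is a supermartingale. By (8), the noise in a pilot coefficient is therefore at most $C(2^{i_0n}\log T/T)^{1/2}$, except with probability $T^{-10}$. Combining this with (9), the bound on $m-P_{i_0}m$ and a union bound, we get

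$$P(\|f\|_\infty>\rho)\le T^{-8}. \tag{21}$$

Until further notice, we condition on the data up to the end of $I_0$ and assume that $\|f\|_\infty\le\rho$. In particular, $f$ is admissible on every cube of level $i$. Let $E'$ denote expectation given the data up to the end of $I$. For $\psi\in\mathcal B_i$, define

$$\theta_\psi=h^{-n}\int f\psi\,dx,\qquad\Lambda_\psi=\int f\,d\nu_\psi .$$

Then $P_if=\sum_\psi\theta_\psi\psi$ and $|\theta_\psi|\le\rho$.

**Lemma 4** *If $c_\tau$ is small enough, then*

$$E'|g_\psi|\le C/\tau,\qquad E'g_\psi^2\le CT\Delta_T^2. \tag{22}$$

*Moreover, $g_\psi=\theta_\psi+U_\psi+R_\psi$, where*

$$E'U_\psi^2\le CT\Delta_T^2,\qquad\rho\,E'|R_\psi|\le C\Delta_T, \tag{23}$$

*and $E'[U_\psi U_{\psi'}]=0$ whenever $\psi$ and $\psi'$ belong to different cubes.*

*Proof* We omit the index $\psi$. Since $Z_u=r_u+f(X_u)$, the two products in (15) equal $L^\pm\Pi^\pm$, where

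$$\Pi^\pm=\prod_u\big(1\pm\tau w_uf(X_u)\big),\qquad L^\pm=\prod_u\Big(1\pm\frac{\tau w_ur_u}{1\pm\tau w_uf(X_u)}\Big).$$

All factors are positive for $T\ge T_0$, because $\tau|w_u|\le C\tau/N\to0$. Given $\mathcal G_u$, a factor of $L^\pm$ has mean one and second moment at most $1+6\tau^2w_u^2$. Hence the squared partial product, multiplied by $\exp(-6\tau^2\sum w_u^2)$, is a supermartingale. By (8),

$$E'L^\pm=1,\qquad E'(L^\pm)^2\le e^{C\tau^2/N}=T^{Cc_\tau}\le T^{1-2\gamma/n}=T\epsilon^{2\gamma}. \tag{24}$$

The constant $C$ here does not depend on $c_\tau$, and the last inequality is our choice of $c_\tau$. Again by (8),

$$\log\Pi^\pm=\pm\tau\sum_uw_uf(X_u)+O(\tau^2\rho^2/N),\qquad|\log\Pi^\pm|\le C\tau\rho\le1. \tag{25}$$

Now (22) follows from (19), (24) and (25).

Define

$$U=\frac{(L^+-1)e^{\tau\theta}-(L^--1)e^{-\tau\theta}}{2\tau}.$$

Its second moment is bounded by means of (24) and (19). Take two of the martingales $L^\pm$ that belong to different cubes. At each time at most one of them has a nonzero weight, so their product is a martingale with mean one. This proves the orthogonality.

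The remainder is

$$R=\Big(\frac{\sinh\tau\theta}\tau-\theta\Big)+\frac{L^+(\Pi^+-e^{\tau\theta})-L^-(\Pi^--e^{-\tau\theta})}{2\tau}.$$

On the event of Lemma 2, (9) and (25) give

$$|\Pi^\pm-e^{\pm\tau\theta}|\le C(\tau\epsilon^\gamma\log T+\tau^2\rho^2/N).$$

Off that event these differences are bounded, and the Cauchy–Schwarz inequality with (24) bounds their contribution by $CT^{-4}$. Thus

$$E'|R|\le C\big(\tau^2\rho^3+\epsilon^\gamma\log T+\tau\rho^2/N\big).$$

Multiplying by $\rho\tau\epsilon^{-\gamma}$ gives at most $C(\tau^3\rho^4\epsilon^{-\gamma}+\tau\rho\log T+\rho^3\epsilon^{-\gamma}\log T)$, which is bounded by (20). In view of (19), this proves (23). □

**Theorem 2** *Assume (A1), (A2) and $\gamma<n/2$. Then the estimator (18) satisfies*

$$E|\hat V_M-\tilde V_M|\le C\Delta_M .$$

*Proof* We continue with one window $I$. For a cube $B$, let $N_B$ be the number of $t\in I$ with $X_t\in B$. By (A2), two inputs at least $\ell$ steps apart fall into the same cube of level $j$ with probability at most $p_+2^{-jn}$. Therefore $E\sum_{B\in\mathcal D_j}N_B^2\le2\ell T+p_+T^22^{-jn}$. With $J$ as in Lemma 3, this gives

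$$E\sum_{B\in\mathcal D_J}N_B^2\le CT,\qquad E\sum_{Q\in\mathcal D_i}N_Q^2\le CTN. \tag{26}$$

Let $\psi$ belong to $Q\in\mathcal D_i$. The kernel of $P_i$ is bounded by $\Gamma^2/|Q|$. By (16), the total variation of $\nu_\psi$ on a cube $B\subset Q$ is thus at most $C(N_B+N_Q|B|/|Q|)$. Using the Cauchy–Schwarz inequality for the last bound, we obtain

$$\|\nu_\psi\|\le CN_Q,\qquad|\Lambda_\psi|\le C\rho N_Q,\qquad\sum_{B\in\mathcal D_J}|(\nu_\psi)_B|^2\le C\sum_{B\in\mathcal D_J,\,B\subset Q}N_B^2. \tag{27}$$

Write $\hat\Lambda_\psi=\Lambda_\psi+e_\psi+b_\psi$. Here $e_\psi=\sum_{u\in I_2}w_u^\psi r_u$, and $b_\psi$ is the approximation error bounded in (11). By (16),

$$\sum_{t\in I}f(X_t)^2-\sum_\psi\theta_\psi\Lambda_\psi=\sum_{t\in I}(f-P_if)(X_t)^2 .$$

Hence the difference between (17) and $\sum_{t\in I}r_t^2$ is

$$2\sum_{t\in I}r_tf(X_t)+\sum_{t\in I}(f-P_if)(X_t)^2-\sum_\psi U_\psi\Lambda_\psi-\sum_\psi R_\psi\Lambda_\psi-\sum_\psi g_\psi e_\psi-\sum_\psi g_\psi b_\psi .$$

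We show that each of the six terms has mean absolute value at most $CT\Delta_T$.

1. The first is a martingale sum. Its mean absolute value is at most $C\rho\sqrt T\le C\sqrt T/\tau\le CT\epsilon^\gamma/\tau$.
2. The second is at most $CTh^{2\gamma}$.
3. Each cube carries a bounded number of functions $\psi$. By Lemma 4, (26) and (27), the second moment of the third term is at most $CT\Delta_T^2\cdot\rho^2TN$. This suffices, because $\rho^2N\le C(\tau\rho)^2\le C$.
4. By (23) and (27), the fourth has mean absolute value at most $C\Delta_T\sum_QN_Q=CT\Delta_T$.
5. Given the data up to the end of $I_1$, the fifth is a martingale sum, and at each time only a bounded number of the weights $w_u^\psi$ are nonzero. By (10), its conditional second moment is at most $C\sum_\psi g_\psi^2\sum_{B\in\mathcal D_J}|(\nu_\psi)_B|^2$. By (22), (26) and (27), the expectation of this is at most $CT^2\Delta_T^2$.
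6. Under the same conditioning, (11) and (27) bound the mean of $|b_\psi|$ by $C\epsilon^\gamma N_Q$. The first inequality in (22) then bounds the mean absolute value of the sixth term by $CT\epsilon^\gamma/\tau$.

Projection onto $[0,4T]$ does not increase the error, and it limits the contribution of the event in (21) to $4T^{-7}$. So, without any conditioning,

$$E\Big|\hat S_I-\sum_{t\in I}r_t^2\Big|\le CT\Delta_T .$$

The lengths of the windows decrease geometrically toward both ends of the sample. Also $T\Delta_T$ equals $T^{1-\kappa}$ times a power of $\log T$, and $\kappa<2/3$. The errors of all windows thus sum to at most $CM\Delta_M$. The omitted indices contribute a bounded amount. □

**Corollary 1** *Assume (A1) and (A2) with any $\gamma>0$. There is an estimator with $E|\hat V_M-V_M|\le C(M^{-1/2}+\Delta_M)$. If $\gamma\ge n/\sqrt8$, it satisfies*

$$\sup_{\mathcal P}\sqrt M\,E|\hat V_M-\tilde V_M|\to0. \tag{28}$$

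*If in addition $M^{-1}\sum_t\operatorname{Var}(r_t^2|\mathcal G_t)$ converges in probability to a constant $s^2$, then $\sqrt M(\hat V_M-V_M)$ converges in law to $N(0,s^2)$.*

*Proof* For $\gamma<n/2$, use Theorem 2 and (3). When $\gamma\ge n/\sqrt8$ we have $\sqrt M\Delta_M\to0$; at equality this is due to the logarithm in (1). For $\gamma\ge n/2$, apply Theorem 2 with the smaller exponent $2n/5>n/\sqrt8$. The last claim follows from (28) and the martingale central limit theorem. □

This proves the upper bounds in Theorem 1.

## 6 Lower Bounds

We use a regression function made of large bumps with random signs and of much smaller bumps with independent random signs. The data gradually reveal a little about the large bumps. The inputs then slightly favor places where the small bumps cancel the current estimate of the large ones. Outside a rare event the cancellation is exact, and the outputs look like pure noise.

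### 6.1 Regression Problems

Put $A=[1/5,4/5]^n$ and $A'=[1/3,2/3]^n$.

**Theorem 3** *There are constants $c_n,C_n>0$, depending only on $n$, with the following property. Let $0<\eta\le1/4$ and $L>0$. For all large $M$ there are a number $a>0$ with $a^2\asymp\Delta_M$, a finite family of functions $f\in H(\gamma,L)$ supported in $A$, and laws $\mathbb P_f$ and $\mathbb P_0$ of samples with outputs $\pm1$, such that:*

1. *$\|f\|_\infty\le2a$ and $\int f^2\,dx\ge c_na^2$;*
2. *$E[Y_t|\mathcal G_t]$ equals $f(X_t)$ under $\mathbb P_f$ and $0$ under $\mathbb P_0$;*
3. *under each of these laws, the conditional density of $X_t$ given $\mathcal F_{t-1}$ differs from 1 by at most $C_n\eta$;*
4. *the average of the laws $\mathbb P_f$ is within $1/M$ of $\mathbb P_0$ in total variation.*

*Proof* **The functions.** Put

$$h=\big(M^{1+2\gamma/n}\log M\big)^{-1/(n+4\gamma)},\qquad\epsilon=(\eta/M)^{1/n},\qquad a=c_ah^\gamma,\qquad b=c_b\epsilon^\gamma .$$

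Since $Mh^n$ grows at least like a power of $M$, we have $b/a\to0$.

Pack $\lfloor1/(3h)\rfloor^n$ cubes $Q$ of side $h$ into $A'$. Let $\chi_Q$ be the rescaled copies of a fixed nonzero smooth function $0\le\chi\le1$ supported in the open unit cube.

Take a smooth $\phi$ supported in $(-1,1)^n$ with $\sum_{k\in\mathbb Z^n}\phi(x-k)^2=1$. Let $\phi_k(x)=\phi(x/\epsilon-k)$, keeping only those $k$ for which the support meets $A'$. These supports lie in $A$, at most $2^n$ of them contain a given point, and $\sum_k\phi_k^2=1$ on $A'$.

For signs $\theta_Q$ and $\xi_k$, set

$$f=f_\theta+f_\xi,\qquad f_\theta=a\sum_Q\theta_Q\chi_Q,\qquad f_\xi=b\sum_k\xi_k\phi_k .$$

If $c_a$ and $c_b$ are small, all these functions belong to $H(\gamma,L)$. Property 1 holds for large $M$, since $|f_\xi|\le2^nb=o(a)$.

**The filter.** Define functions of the observed data by $z_{Q,1}=0$ and

$$z_{Q,t+1}=z_{Q,t}+a\chi_Q(X_t)Y_t(1-z_{Q,t}^2).$$

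For $\theta=\pm1$ we have $(1+\theta z)(1+v(\theta-z))=1+\theta(z+v(1-z^2))$. By induction, $|z_{Q,t}|\le1$ when $a\le1/2$, and

$$\prod_{s\le t}\big(1+a\chi_Q(X_s)Y_s(\theta_Q-z_{Q,s})\big)=1+\theta_Qz_{Q,t+1}. \tag{29}$$

Let $z^*=\eta b/(2^{n+1}a)$, and let $[z]$ be the point of $[-z^*,z^*]$ closest to $z$. Put

$$\mu_t=a\sum_Q[z_{Q,t}]\chi_Q,\qquad u_t=f_\theta-\mu_t,\qquad\lambda_t=1-\mu_tf_\xi/b^2 .$$

Then $|\lambda_t-1|\le\eta/2$. Let $E_\xi$ denote the average over the signs $\xi_k$, with the data held fixed. As $\mu_t$ is supported in $A'$,

$$E_\xi\lambda_t(x)=1,\qquad E_\xi[\lambda_t(x)f(x)]=u_t(x). \tag{30}$$

**The process.** We maintain a hidden set of *used* indices $k$, which is initially empty. Let $A_t$ be the set of $x\in A$ such that $\phi_k(x)=0$ for every index $k$ used before time $t$. At time $t$, exactly one of the following events occurs, where $x\in A_t$ and $y=\pm1$. The first three weights are densities in $x$, and the fourth is a probability.

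| Type | Event | Weight |
|---|---|---|
| (a) | plain visit $(x,y)$ | $(1-\eta)\frac{1+yu_t(x)}2$ |
| (b) | marking visit $(x,y)$ | $\lambda_t(x)\frac{1+yf(x)}2-(1-\eta)\frac{1+yu_t(x)}2$ |
| (c) | marking miss at $x$ | $1+\eta-\lambda_t(x)$ |
| (d) | plain miss | $1-(1+\eta)\lvert A_t\rvert$ |

After a visit, $(X_t,Y_t)=(x,y)$. After a miss, $X_t$ is uniform on the complement of $A$ and $Y_t$ is a fair sign. After a marking event, every $k$ with $\phi_k(x)\ne0$ becomes used. Only $(X_t,Y_t)$ is observed.

The total mass is one. For large $M$, the weights (a) and (d) are at least $1/4$, and the weights (b) and (c) lie in $[0,2\eta]$. This defines $\mathbb P_f$. The law $\mathbb P_0$ is defined by the same table with $f=u_t=0$ and $\lambda_t=1$.

Given the hidden and observed past, a visit $(x,y)$ has density $\lambda_t(x)1_{A_t}(x)(1+yf(x))/2$. Since $f=0$ outside $A$, property 2 follows by averaging over the hidden past.

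**The conditional density.** A marking event removes a volume of at most $(4\epsilon)^n=4^n\eta/M$ from the available set. Thus $|A\setminus A_t|\le4^n\eta$. Given the hidden and observed past, the density of $X_t$ outside $A$ is

$$\frac{1-\int_{A_t}\lambda_t\,dx}{1-|A|}=1+O(\eta).$$

The constants in this part of the proof depend only on $n$. At $x\in A$, the density given $\mathcal F_{t-1}$ is $\lambda_t(x)P(x\in A_t|\mathcal F_{t-1})$. At most $2^n$ indices affect $x$, so it suffices to prove that for each $k$,

$$P(k\text{ is used before }t\mid\mathcal F_{t-1})\le C\eta. \tag{31}$$

Fix the signs and the observations before $t$. This fixes the functions $\lambda_s$ and $u_s$ for $s\le t$. A hidden history $\omega$ lists the types of the events before $t$ and the locations of the marking misses. Its conditional density is proportional to the product $W(\omega)$ of the weights in the table, with $W(\omega)=0$ if some event takes place outside the available set.

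Suppose that $W(\omega)>0$ and that $k$ is used in $\omega$. It is marked at a unique time $s$. Form $\omega'$ by changing the event at time $s$ from (b) to (a), or from (c) to (d). Every later available set grows, by a volume of at most $4^n\eta/M$. So all other events remain possible, and only the weights of type (d) change. Each of these is multiplied by at least $1-5\cdot4^n\eta/M$. The weight at time $s$ goes from at most $2\eta$ to at least $1/4$. Therefore

$$W(\omega)\le C\eta\,W(\omega').$$

It remains to count the histories $\omega$ that give the same $\omega'$. If the changed event was a visit, then $s$ must be the last time before $t$ with $\phi_k(X_s)\ne0$, so there is at most one such history. If it was a miss, there are at most $M$ choices of $s$, and its location ranges over a set of volume at most $(2\epsilon)^n$. These histories have total measure at most $2^n\eta$. Integrating over $\omega'$ gives

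$$\int_{\{k\text{ used}\}}W\le C\eta(1+2^n\eta)\int W,$$

which is (31). The same argument applies to $\mathbb P_0$, and property 3 is proven.

**The mixture.** Consider the density of the complete history, hidden and observed. The sign $\xi_k$ occurs in at most one of its factors, namely the weight of the event that marks $k$. The average over $\xi$ can therefore be taken factor by factor. By (30), it turns weight (b) into $\eta(1+yu_t(x))/2$ and weight (c) into $\eta$. After this averaging, the likelihood ratio with respect to $\mathbb P_0$ is

$$\prod_{t=1}^M\big(1+Y_tu_t(X_t)\big).$$

Let $G$ be the event that $|z_{Q,t}|\le z^*$ for all $Q$ and all $t\le M$. On $G$, identity (29) shows that the ratio equals $\prod_Q(1+\theta_Qz_{Q,M+1})$. Its average over $\theta$ is exactly one. The mixture thus agrees with $\mathbb P_0$ on $G$, and the total variation distance is at most $\mathbb P_0(G^c)$.

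Under $\mathbb P_0$, the sequence $z_{Q,t}$ is a martingale starting from zero. Its increments are bounded by $a$, and its conditional variances sum to at most $Mh^na^2$. Freedman's inequality [8] for such a martingale states that

$$\mathbb P_0\Big(\max_{t\le M}|z_{Q,t}|\ge z^*\Big)\le2\exp\Big(-\frac{(z^*/a)^2}{2Mh^n+2z^*/a}\Big).$$

By the choice of $h$, we have $(z^*/a)^2=c\,c_a^{-4}Mh^n\log M$, where $c$ does not depend on $c_a$. Decrease $c_a$ so that $c\,c_a^{-4}\ge12$. For large $M$ we also have $z^*/a\le Mh^n$, and the probability is then at most $2M^{-3}$. There are at most $M$ cubes, so property 4 follows. □

### 6.2 Stationary and Autoregressive Problems

We now make the preceding processes stationary and encode them in a scalar time series.

*Proof of the lower bounds in Theorem 1* Let $K$ be a large fixed integer. Apply Theorem 3 with sample size $KM$, and with its parameters $\eta$ and $L$ small enough for the class under consideration. Below, $\eta$ denotes this small parameter.

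**Stationarity.** For each $f$, including $f=0$, concatenate independent copies of the process into a two-sided sequence. Shift it by an independent uniform element of $\{1,\dots,KM\}$. The result $(X'_j,Y'_j)_{j\in\mathbb Z}$ is strictly stationary.

Properties 2 and 3 hold given the infinite past and the shift, and hence given any smaller past. In particular, the first $M$ pairs have a law in $\mathcal P$. The indices $-n,\dots,M$ lie in a single copy with probability at least $1-2/K$. On these indices, the mixture and the null law are therefore within $3/K$ in total variation.

**Autoregression.** Let $(\iota_t)_{t\in\mathbb Z}$ be independent uniform labels in $\{1,\dots,n+1\}$, independent of the pairs. Let the counter $j(t)$ satisfy $j(0)=0$ and increase by one at each $t$ with $\iota_t=1$. Define

$$Y_t=\sigma_t\,\frac{\iota_t-1+U_t}{n+1}.$$

Here $\sigma_t$ is a fresh fair sign and $U_t$ is a fresh uniform variable on $[0,1]$, with two exceptions:

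- If $(\iota_{t-k+1},\dots,\iota_t)=(1,\dots,k)$ for some $k\le n$, then $U_t$ is the $k$-th coordinate of $X'_{j(t)}$.
- If $(\iota_{t-n},\dots,\iota_t)=(1,\dots,n+1)$, then $\sigma_t=Y'_{j(t)}$.

A shift of time shifts the labels, and it shifts the pairs by an amount that is independent of the pairs. So $(Y_t)$ is strictly stationary.

Condition on all labels and fresh variables before time $t$, on the pairs with index below $j(t-1)$, and on those components of pair $j(t-1)$ that have already appeared. By property 3, the next coordinate of an input has conditional density $1+O(\eta)$. By property 2, the sign in the second exception has conditional mean $f(X'_{j(t)})$. Thus the conditional density of $Y_t$ is $\frac12(1+O(\eta+a))$, and its conditional mean is

$$m(X_t)=\frac{n+1/2}{(n+1)^2}\,f(v),\qquad v_k=(n+1)|Y_{t-n-1+k}|-(k-1),\quad1\le k\le n. \tag{32}$$

Here $f$ is extended by zero, so (32) vanishes unless the preceding labels are $1,\dots,n$. Both statements persist when we condition only on the past of $(Y_t)$.

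As $f$ is supported in $A$, the function $m$ vanishes near the points where the absolute values are not smooth. Its Hölder norm is at most $CL$. The process therefore belongs to the required autoregressive class. The values $Y_{1-n},\dots,Y_M$ are obtained from the pairs with indices $-n,\dots,M$ by a randomization that does not depend on $f$. Hence the total variation distance is still at most $3/K$.

**The risk.** In both models put $\Theta=M^{-1}\sum_tm(X_t)^2$. Write $E_1$ for expectation under the mixture and $E_0$ for expectation under the null law. Under the null, $\Theta=0$. Under the mixture, properties 1 and 3 give

$$0\le\Theta\le4a^2,\qquad E_1\Theta\ge c'a^2,$$

where $c'$ depends only on $n$. An estimator $\hat\Theta$ may be assumed to take values in $[0,4a^2]$. With $K\ge24/c'$,

$$E_0|\hat\Theta|+E_1|\hat\Theta-\Theta|\ge E_1\Theta-|E_1\hat\Theta-E_0\hat\Theta|\ge(c'-12/K)a^2\ge c\Delta_M. \tag{33}$$

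On the other hand,

$$\tilde V_M=\frac1M\sum_tY_t^2-\Theta-\frac2M\sum_tr_tm(X_t).$$

The first term is observed. The last has mean absolute value $O(aM^{-1/2})$, which is $o(\Delta_M)$ because $\kappa<1$. So (33) proves the lower bound in (5). By (3), the risk in (4) is at least $c\Delta_M-2M^{-1/2}$.

Finally, for any $\gamma>0$, take $m=0$ and iid outputs with density $\frac12(1+s(3y^2-1))$, where $s\in\{0,M^{-1/2}\}$. For the class $\mathcal P$, let the inputs be independent and uniform. The two laws have bounded Kullback–Leibler divergence, and their residual variances differ by $4M^{-1/2}/15$. Le Cam's two-point inequality bounds the risk in (4) from below by $cM^{-1/2}$.

For $\gamma<n/2$, a suitable convex combination of the two bounds proves (4). For $\gamma\ge n/2$, the second bound suffices, since then $\Delta_M=o(M^{-1/2})$. □

## 7 Conclusion

We have determined the minimax rate of residual variance estimation under feedback with bounded conditional densities, in every dimension and for every Hölder exponent. The residual variance can still be estimated faster than the mean squared error of a regression estimate decays. Part of the advantage available with independent data is lost, however, and the threshold for the parametric rate moves from $n/4$ to $n/\sqrt8$. At and above this threshold, not knowing the regression function costs nothing to first order.

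The estimator uses the parameters of the class, and its constants have not been optimized. A version without tuning parameters, in the spirit of (13), would be of practical interest.

Two restrictions of the model are not settled here. Our least favorable processes have heteroscedastic noise, so the rate under a constant conditional variance may be faster. They also have a memory comparable with the sample size, and it remains to be determined how short the memory must be for the threshold to return to $n/4$.
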